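# A Dichotomy for $t$-Factors Avoiding Finitely Many 2-Edge-Connected Subgraphs in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-weight $K_{t,t}$-free $t$-factor in a bipartite graph can be found in strongly polynomial time when the weights are vertex-induced on every $K_{t,t}$. For fixed $t\ge2$, and assuming $\mathrm P\ne\mathrm{NP}$, we determine which finite families of 2-edge-connected bipartite graphs can replace $K_{t,t}$ in this statement. After redundant members are discarded, the family must consist of complete bipartite graphs whose sizes satisfy an explicit convexity condition. For every other such family, deciding whether a feasible $t$-factor exists is NP-complete, even in bipartite graphs of maximum degree at most $t+2$. This lower bound is tight: for every convex family we give a strongly polynomial algorithm, based on linear programming, for weights that are vertex-induced on each forbidden subgraph. In particular, for $2\le s\le t$, the $K_{s,t}$-free $t$-factor problem in bipartite graphs is NP-complete if $s\le t/2$ and polynomially solvable if $s>t/2$.

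## 1 Introduction

Let $G=(U,V;E)$ be a simple bipartite graph and let $t\ge2$ be an integer. An edge set is a *$t$-matching* if all its degrees are at most $t$, and a *$t$-factor* if they all equal $t$. For a family $\mathcal H$ of bipartite graphs, an edge set is *$\mathcal H$-free* if it contains no copy of a member of $\mathcal H$. The *$\mathcal H$-free $t$-factor problem* asks whether $G$ has such a $t$-factor, and its weighted version asks for one of minimum weight.

The best understood case is $\mathcal H=\{K_{t,t}\}$. Hartvigsen [10] gave an algorithm for $t=2$. For general $t$, Frank [4] derived a min-max formula from the Frank–Jordán theorem [5], and Pap [17] gave a combinatorial algorithm. Frank [4] also found the maximum size of a subgraph containing no complete bipartite graph on more than a given number of vertices.

The weighted problem is NP-hard already for $K_{2,2}$-free 2-factors, as shown by Z. Király (see [4] and also [1]). A weight vector $w$ is *vertex-induced* on a subgraph $H$ if some $\pi_H$ satisfies $w(uv)=\pi_H(u)+\pi_H(v)$ for all edges $uv$ of $H$. For weights that are vertex-induced on every $K_{t,t}$, Makai [15] proved that the natural linear program is exact, and Takazawa [18] designed a combinatorial, strongly polynomial algorithm. Paluch and Wasylkiewicz [16] later gave a faster one.

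Work on other forbidden graphs has concentrated on $t$-regular ones, which can occur in a $t$-matching only as unions of components. For cycles, hardness results are due to Hell, Kirkpatrick, Kratochvíl and Kříž [11] and, in bipartite graphs, to Geelen [8]. Kobayashi and Yin [14] proved that the maximum $H$-free $t$-matching problem in general graphs is NP-hard whenever $H$ is connected, $t$-regular and not complete partite. This agrees with the jump-system characterization in [13]. Further tractable cases appear in [12, 19]. The only complete partite graph that is both $t$-regular and bipartite is $K_{t,t}$, so one might expect no other single graph to be tractable.

This paper drops regularity and locates the boundary for every finite family of 2-edge-connected graphs. We let each member of $\mathcal H$ have a designated $U$-side and $V$-side, which its copies must respect. To forbid a graph in the usual sense, include both of its orientations. We say that $K_{a,b}$ has *shape* $(a,b)$ when its $U$-side has $a$ vertices.

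Members with a vertex of degree greater than $t$ are redundant, and so are members containing a copy of another member. **From now on, $\mathcal H$ is a finite family of 2-edge-connected bipartite graphs without redundant members.**

Suppose that all members of $\mathcal H$ are complete bipartite. List their shapes, together with the two stars that express the degree bound, as
$$(a_0,b_0)=(1,t+1),\quad (a_1,b_1),\ \dots,\ (a_{k-1},b_{k-1}),\quad (a_k,b_k)=(t+1,1),$$
where $a_i$ is strictly increasing and $b_i$ is strictly decreasing. We call these pairs *corners*, and put $\alpha_i=a_i-a_{i-1}$ and $\beta_i=b_{i-1}-b_i$. The family $\mathcal H$ is *convex* if its members are complete bipartite and
$$\alpha_1\ge\dots\ge\alpha_k,\qquad \beta_1\le\dots\le\beta_k,\qquad \min\{\beta_i,\alpha_{i+1}\}=1\quad(1\le i<k). \tag{1}$$

For fixed $t$ and $\mathcal H$, we prove the following.

- If $\mathcal H$ is not convex, the $\mathcal H$-free $t$-factor problem in bipartite graphs is NP-complete (Theorem 2.4).
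- If $\mathcal H$ is convex, the weighted problem is solvable in strongly polynomial time, provided that $w$ is vertex-induced on each copy of a member of $\mathcal H$ (Theorem 3.7).
- If $\mathcal H$ is nonempty, the weighted problem with unrestricted 0-1 weights is NP-hard (Theorem 2.5).

Thus a single graph $H$ of this kind, forbidden in the usual sense, gives a tractable problem if $H=K_{s,t}$ with $t/2<s\le t$, and an NP-complete problem otherwise (Theorem 4.1). Both of Frank's families are convex.

Several ideas come from earlier work. Our gadgets exhibit a failure of an exchange axiom, which is the source of hardness in Feder [3] and in [14]. The partial order and the uncrossing operation in Section 3 are those of Frank and Jordán [5], as used in [4]. Passing to the pairs that cross no member of a given family is an idea of Frank and Végh [6]. The Frank–Jordán theorem does not apply directly, because our demand function need not be crossing supermodular and our weights are vertex-induced only locally.

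Section 2 proves the lower bounds, and Section 3 gives the matching algorithm. Section 4 specializes both to one forbidden graph. Section 5 contains examples and open questions.

We finish with some notation. The set of edges at a vertex $v$ is $\delta v$, and its set of neighbors is $N(v)$. For $x\in\mathbf R^E$ and $F\subseteq E$, we write $x(F)=\sum_{e\in F}x(e)$. Given demands $f$ on the vertices, an *$f$-factor* is an edge set with degree $f(v)$ at every $v$. A *biclique* is a pair $X=(A,B)$ of nonempty sets $A\subseteq U$ and $B\subseteq V$ such that all edges between $A$ and $B$ are present. Its shape is $(|A|,|B|)$, and $x(X)=x(A,B)$ is the sum of $x$ over its edges. The *mirror* of a statement is obtained by interchanging $U$ and $V$. Condition (1) is invariant under this operation.

## 2 A Lower Bound for Nonconvex Families

This section builds a small gadget from any failure of convexity, and then uses it to encode three-dimensional matching.

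Let $\Gamma$ be a bipartite graph with demands $f$ in $\{0,\dots,t\}$ and four distinct *ports* $v_0,v_1,v_2,v_3$ on its $V$-side. An edge set of $\Gamma$ *realizes* $J\subseteq\{0,1,2,3\}$ if it is $\mathcal H$-free, has degree $f(v_j)-1$ at $v_j$ for $j\in J$, and meets the demand at every other vertex. We call $\Gamma$ a *gadget* if
$$\{0,3\}\text{ and }\{1,2\}\text{ are realizable, while }\{1,3\}\text{ and }\{2,3\}\text{ are not.} \tag{2}$$
Counting edges from the two sides shows that all realizable sets have the same size, namely two. We shall use the fact that pendant edges lie in no copy of a member of $\mathcal H$.

**Proposition 2.1.** *If some $H\in\mathcal H$ is not complete bipartite, then a gadget exists.*

*Proof.* Since $H$ is connected and not complete bipartite, it has a path $u,v_0,u',v_1$ with $u$ on the $U$-side and $uv_1\notin E(H)$. Form $\Gamma$ by adding two vertices $v_2,v_3$ and the pendant edges $uv_2$ and $u'v_3$. Let $f$ be the degree in $H$ on the vertices of $H$, and put $f(v_2)=f(v_3)=1$.

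Every proper subgraph of $H$ is $\mathcal H$-free. Hence $H-uv_0+uv_2$ realizes $\{0,3\}$, and $H-u'v_1+u'v_3$ realizes $\{1,2\}$.

A set realizing $\{2,3\}$ would be all of $E(H)$, which is forbidden. For a set realizing $\{1,3\}$, the omitted edges of $H$ would have degree one at $u$ and $v_1$ and degree zero elsewhere. This is impossible because $uv_1\notin E(H)$. □

For complete bipartite graphs, the obstruction comes from two overlapping copies.

**Proposition 2.2.** *If all members of $\mathcal H$ are complete bipartite and (1) fails, then a gadget exists for $\mathcal H$ or for its mirror.*

*Proof.* Up to mirroring, some $i$ with $1\le i<k$ satisfies one of the following:

- (a) $\beta_i\ge2$ and $\alpha_{i+1}\ge2$;
- (b) $\beta_i=1$ and $\alpha_i<\alpha_{i+1}$.

Indeed, if (a) never occurs, then one of the monotonicity conditions fails. We may assume $\alpha_i<\alpha_{i+1}$, and then $\alpha_{i+1}\ge2$ forces $\beta_i=1$.

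Put $(a,b)=(a_i,b_i)$. Let $d=1$ in case (a) and $d=\alpha_i$ in case (b). In both cases, $d<a$ and $d<\alpha_{i+1}$. Let $\Gamma_0$ be the union of two bicliques $X=(A,B)$ and $X'=(A',B')$ of shape $(a,b)$ with
$$|A\cap A'|=a-d,\qquad B\setminus B'=\{v_1\},\qquad B'\setminus B=\{v_2\}.$$
Choose $u\in A\cap A'$ and $v_0\in B\cap B'$.

Depending on which of $v_1,v_2$ it contains, each biclique of $\Gamma_0$ is a subgraph of one of
$$X,\qquad X',\qquad P=(A\cap A',B\cup B'),\qquad Q=(A\cup A',B\cap B').$$
The shape of $Q$ is $(a+d,b-1)$. It dominates no corner, since $d<\alpha_{i+1}$. The shape of $P$ is $(a-d,b+1)$. It dominates no corner in case (a), and it is the corner $(a_{i-1},b_{i-1})$ in case (b). Thus the only bicliques of corner shape in $\Gamma_0$ are $X$, $X'$ and possibly $P$. None of them survives in $\Gamma_0-uv_0$ or in $\Gamma_0-uv_1-uv_2$.

Form $\Gamma$ by adding a vertex $v_3$ and the pendant edge $uv_3$. Put $f(u)=b$ and $f(v_3)=1$, and let $f$ be the degree in $\Gamma_0$ elsewhere. We have $f\le t$, because $\Gamma_0-uv_0$ has no biclique of shape $(1,t+1)$ and $\Gamma_0$ has none of shape $(t+1,1)$.

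Now $\Gamma_0-uv_0$ realizes $\{0,3\}$, and $\Gamma_0-uv_1-uv_2+uv_3$ realizes $\{1,2\}$. The only edge set with the degrees required for $\{1,3\}$ is $\Gamma_0-uv_1$, which contains $X'$. The only one for $\{2,3\}$ is $\Gamma_0-uv_2$, which contains $X$. □

**Proposition 2.3.** *If a gadget exists, then the $\mathcal H$-free $t$-factor problem is NP-hard in bipartite graphs of maximum degree at most $t+2$.*

*Proof.* An instance of three-dimensional matching consists of disjoint sets $W_1,W_2,W_3$ of size $q$ and a set $T\subseteq W_1\times W_2\times W_3$. The question is whether some subset of $T$ covers each element exactly once. This is NP-complete even if each element $c$ lies in $d_c\le3$ triples [7, Problem SP1]. We may assume $d_c\ge1$. Let $\ell$ be the largest number of vertices of a member of $\mathcal H$.

We first construct a graph $G_0$ with demands $f$. Take a copy $\Gamma_\tau$ of the gadget for each $\tau\in T$. On the $U$-side, add a vertex $c$ of demand 1 for each $c\in W_1\cup W_2$, and two vertices $c',c''$ of demand $d_c-1$ for each $c\in W_3$. For $\tau=(c_1,c_2,c_3)$, connect the ports
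$$v_0,\ v_3,\ v_1,\ v_2\quad\text{of }\Gamma_\tau\text{ to}\quad c_1,\ c_2,\ c_3',\ c_3'',$$
respectively. Each connection, called a *link*, is a new path of length $2\ell+1$ whose inner vertices have demand 1. An $f$-factor contains both end edges of a link or neither, and in the former case we say that it *uses* the link.

Every cycle of length at most $\ell$ in $G_0$ lies in a gadget. Each member of $\mathcal H$ is connected, and each of its edges lies on a cycle of length at most $\ell$. Hence every copy of a member lies in a single gadget.

Given an exact cover, realize $\{0,3\}$ in the gadgets of its triples and $\{1,2\}$ in the others, and use the corresponding links. This gives an $\mathcal H$-free $f$-factor.

Conversely, take an $\mathcal H$-free $f$-factor, and let $J_\tau$ index the used links at $\Gamma_\tau$. By (2), $3\in J_\tau$ implies $J_\tau=\{0,3\}$. The demands on $W_1$ and $W_2$ show that exactly $q$ triples have $0\in J_\tau$ and exactly $q$ have $3\in J_\tau$. These are therefore the same triples, and all the others have $J_\tau=\{1,2\}$. The $q$ triples cover each element of $W_1\cup W_2$ once. The demands at the vertices $c'$ show that they also cover each element of $W_3$ once.

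It remains to raise all demands to $t$. All demands are at most $t$, and
$$f(V)-f(U)=2|T|-2q-2(|T|-q)=0.$$
Add isolated vertices of demand 0 so that $|U|=|V|$. We can then choose a multiset of pairs in $U\times V$ in which every vertex $y$ occurs $t-f(y)$ times.

Fix a $t$-regular bipartite graph $R$ of girth greater than $\ell$, and an edge $u_Rv_R$ of $R$. Such a graph is obtained as the bipartite double cover of a $t$-regular graph of girth greater than $\ell$, which exists by [2]. For each chosen pair $(u,v)$, attach a new copy of $R-u_Rv_R$ by the edges $uv_R$ and $u_Rv$. Call the resulting graph $G$.

The vertices of the attached copies have degree $t$, so every $t$-factor contains all the new edges. The $t$-factors of $G$ thus correspond to the $f$-factors of $G_0$. A cycle through a new edge either lies in a copy of $R-u_Rv_R$ or traverses one from $u_R$ to $v_R$, so its length exceeds $\ell$. No forbidden subgraph has therefore been created.

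Finally, $\deg_{G_0}(y)-f(y)\le2$ for every vertex $y$ outside the gadgets. Inside a gadget we may assume the same bound. To see this, fix one realization of $\{0,3\}$ and one of $\{1,2\}$. The bound holds by inspection for the gadgets of Propositions 2.1 and 2.2, and **the degree assertion of this proposition is claimed only for those gadgets**, which are the only ones we use. For them, $G$ has maximum degree at most $t+2$. □

Membership in NP is clear, and mirroring does not affect complexity. Propositions 2.1–2.3 therefore give our main lower bound.

**Theorem 2.4.** *Fix $t\ge2$ and a finite family $\mathcal H$ of 2-edge-connected bipartite graphs without redundant members. If $\mathcal H$ is not convex, then the $\mathcal H$-free $t$-factor problem is NP-complete in bipartite graphs of maximum degree at most $t+2$.*

The same reduction extends Király's hardness result to every nonempty family.

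**Theorem 2.5.** *If $\mathcal H$ is nonempty, convex or not, then the minimum-weight $\mathcal H$-free $t$-factor problem in bipartite graphs is NP-hard for 0-1 weights.*

*Proof.* By Theorem 2.4, we may assume that $\mathcal H$ has a complete bipartite member $H$. Apply the construction of Proposition 2.1 to any path $u,v_0,u',v_1$ in $H$. Now $uv_1$ is an edge. The given realizations of $\{0,3\}$ and $\{1,2\}$ contain it, whereas a realization of $\{1,3\}$ must omit it. Hence (2) holds among edge sets containing $uv_1$.

In the graph $G$ of Proposition 2.3, give weight 0 to the $|T|$ copies of $uv_1$ and weight 1 to all other edges. A $t$-factor has weight at most $t|U|-|T|$ exactly when it contains all these copies. An $\mathcal H$-free $t$-factor of this weight therefore exists exactly when there is an exact cover. □

## 3 A Weighted Algorithm for Convex Families

In this section, $\mathcal H$ is convex and $w\in\mathbf R^E$ is vertex-induced on each copy of a member of $\mathcal H$. For positive integers $a$ and $b$, define
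$$g_U(b)=\begin{cases}\min\{a_i\mid b_i\le b\}-1&(b\le t),\\ t+1-b&(b>t),\end{cases}\qquad g_V(a)=\begin{cases}\min\{b_i\mid a_i\le a\}-1&(a\le t),\\ t+1-a&(a>t).\end{cases}$$
For a biclique $X=(A,B)$, put
$$p_U(X)=|A|-g_U(|B|),\qquad p_V(X)=|B|-g_V(|A|),\qquad p(X)=\max\{p_U(X),p_V(X)\}.$$
We use the following linear program:
$$\begin{array}{llll}
\text{(P)}&\text{minimize}&wx\\
&\text{subject to}&x(\delta v)=t&(v\in U\cup V),\\
&&x(A,B)\le|A||B|-p(A,B)&((A,B)\text{ a biclique}),\\
&&0\le x(e)\le1&(e\in E).
\end{array}$$

We always write $z=\mathbf 1-x$, so the constraint of $X$ reads $z(X)\ge p(X)$. Accordingly, we call $X$ *satisfied*, *tight* or *violated*. A *fractional $t$-matching* is a vector $x\in[0,1]^E$ with $x(\delta v)\le t$ for all $v$. Every such vector satisfies
$$z(X)\ge|A|(|B|-t)\ge|A|+|B|-t-1=p_U(X)\qquad\text{if }|B|>t, \tag{3}$$
as well as the mirror of this inequality.

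The integral solutions of (P) are exactly the $\mathcal H$-free $t$-factors. Indeed, $p=1$ on bicliques of corner shape, so an integral solution is $\mathcal H$-free. Conversely, if $|B|\le t$, an $\mathcal H$-free $t$-matching joins at most $g_U(|B|)$ vertices to all of $B$. Together with (3), this gives $z(X)\ge p_U(X)$ for all $X$. The bound $z(X)\ge p_V(X)$ is its mirror.

To prove that (P) has an integral optimum, we first extract the consequences of convexity. Fix $r\in\{0,\dots,k-1\}$ such that
$$\beta_i=1\quad(i\le r),\qquad\alpha_i=1\quad(i\ge r+2). \tag{4}$$
The largest $r\le k-1$ with the first property also has the second. For if $r<k-1$, then $\beta_{r+1}\ge2$, and (1) gives $\alpha_{r+2}=\dots=\alpha_k=1$. Mirroring preserves (4) and interchanges the roles of $b_r$ and $a_{r+1}$.

**Proposition 3.1.** *The following statements and their mirrors hold.*

1. *The function $b+g_U(b)$ is nonincreasing for $b\ge b_r$.*
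2. *If $b_r\le b,b'\le t$, $1\le c\le\min\{b,b'\}$ and $b+b'-c\le t+1$, then $g_U(c)+g_U(b+b'-c)\le g_U(b)+g_U(b')$.*
3. *If $b<b_r$ and $a>g_U(b)$, then $a\ge a_{r+1}$ and $b-g_V(a)\ge a-g_U(b)$.*

*Proof.* Put $\Delta(j)=g_U(j)-g_U(j+1)$. For $j>t$ we have $\Delta(j)=1$. For $j\le t$, we have $\Delta(j)=\alpha_i$ if $j=b_{i-1}-1$ for some $i$, and $\Delta(j)=0$ otherwise. By (4), the first alternative applies whenever $b_r\le j\le t$. This proves statement 1.

Since the $\alpha_i$ are nonincreasing, it also follows that $\Delta(j')\le\Delta(j)$ whenever $j'\le j$ and $b_r\le j\le t$. Comparing term by term gives statement 2:
$$g_U(c)-g_U(b)=\sum_{j=c}^{b-1}\Delta(j)\le\sum_{j=b'}^{b+b'-c-1}\Delta(j)=g_U(b')-g_U(b+b'-c).$$

For statement 3, write $g_U(b)=a_i-1$ with $b_i\le b$. Then $i\ge r+1$ and $a\ge a_i\ge a_{r+1}$. By the mirror of statement 1,
$$a+g_V(a)\le a_i+g_V(a_i)=a_i+b_i-1\le g_U(b)+b.\qquad\square$$

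A biclique $X=(A,B)$ has

- *type U* if $b_r\le|B|\le t$ and $p(X)=p_U(X)>0$;
- *type V* if $a_{r+1}\le|A|\le t$ and $p(X)=p_V(X)>0$.

It is *essential* if it has at least one of these types.

If $X$ has type U, then $|B|=b_i\ge2$ and $|A|\ge a_i\ge2$ for some $1\le i\le r$. Any two vertices $u,u'\in A$ thus lie, together with $B$, in a copy of a member of $\mathcal H$. Hence $w(uv)-w(u'v)$ does not depend on $v\in B$, which means that $w$ is vertex-induced on $X$. By mirroring, every essential biclique has at least two vertices on each side, and $w$ is vertex-induced on it.

**Proposition 3.2.** *A biclique violated by a fractional $t$-matching is essential and has at most $t$ vertices on each side.*

*Proof.* Let $X=(A,B)$ be violated, so that $p(X)>0$. We may assume $p(X)=p_U(X)$. By (3), $|B|\le t$.

If $|B|<b_r$, then Proposition 3.1(3) gives $|A|\ge a_{r+1}$ and $p(X)=p_V(X)$. The mirror of (3) now gives $|A|\le t$, so $X$ has type V.

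If $|B|\ge b_r$, then $X$ has type U, and Proposition 3.1(1) gives $g_U(|B|)\ge t+1-|B|$. Thus $p(X)\le|A|+|B|-t-1$, and the mirror of (3) again gives $|A|\le t$. □

For bicliques $X=(A,B)$ and $K=(A',B')$, write $X\preceq K$ if $A\subseteq A'$ and $B\supseteq B'$. Two bicliques *cross* if they share an edge and are incomparable. A family is *cross-free* if no two of its members cross. For crossing $X$ and $K$, define the bicliques
$$X\wedge K=(A\cap A',B\cup B'),\qquad X\vee K=(A\cup A',B\cap B').$$
No edge occurs more often in these two bicliques than in $X$ and $K$. Hence, for $z\ge0$,
$$z(X)+z(K)\ge z(X\wedge K)+z(X\vee K). \tag{5}$$

**Proposition 3.3.** *Let $\mathcal F$ be cross-free, and let $X=(A,B)$ cross $K=(A',B')\in\mathcal F$. Then $X\wedge K$ and $X\vee K$ each cross fewer members of $\mathcal F$ than $X$ does. The same holds for $X^-=(A\setminus A',B)$ if $A\not\subseteq A'$.*

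*Proof.* None of the three crosses $K$. Let $Y=(C,D)\in\mathcal F$ be a member that does not cross $X$. It does not cross $K$ either, and we show that it crosses none of the three.

Consider $X\wedge K$ and $X\vee K$. If $Y$ shares no edge with $X$ or $K$, it shares none with these two bicliques. If $Y$ is comparable with both $X$ and $K$, it lies below both or above both, and hence below $X\wedge K$ or above $X\vee K$. It is then comparable with each of them. In the remaining case we may assume, by symmetry and mirroring, that $Y\preceq X$ and that $Y$ shares no edge with $K$. Then $Y\preceq X\vee K$. Since $D\supseteq B$ meets $B'$, we have $C\cap A'=\emptyset$, so $Y$ shares no edge with $X\wedge K$.

Now suppose that $Y$ shares an edge with $X^-$. Then $Y$ is comparable with $X$. If $X\preceq Y$, then $X^-\preceq Y$. Suppose instead that $Y\preceq X$. We have $K\not\preceq Y$ because $K\not\preceq X$, and $Y\not\preceq K$ because $C$ meets $A\setminus A'$. So $Y$ and $K$ share no edge. As before, $C\cap A'=\emptyset$, and hence $Y\preceq X^-$. □

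The next proposition is the main step. It shows that once a cross-free family is tight, all constraints crossing it become redundant.

**Proposition 3.4.** *Let $x$ be a fractional $t$-matching, and let $\mathcal F$ be a cross-free family of tight essential bicliques. If every biclique crossing no member of $\mathcal F$ is satisfied, then every biclique is satisfied.*

*Proof.* We first show that
$$z(\{u\},B')\le1\qquad\text{if }K=(A',B')\in\mathcal F\text{ has type U and }u\in A'. \tag{6}$$
Let $Y=(C,D)$ be minimal among the members of $\mathcal F$ with $Y\preceq K$ and $u\in C$. We claim that $p(Y)=p_U(Y)$. This is clear if $Y$ has type U. Otherwise $a_{r+1}\le|C|\le|A'|$ and $|D|\ge|B'|\ge b_r$. On a biclique of shape $(a,b)$, we have
$$p_U-p_V=(a+g_V(a))-(b+g_U(b)).$$
Proposition 3.1(1) and its mirror therefore give $p_U(Y)-p_V(Y)\ge p_U(K)-p_V(K)\ge0$, as claimed.

The biclique $Y'=(C\setminus\{u\},D)$ crosses no member of $\mathcal F$. Indeed, a member sharing an edge with $Y'$ is comparable with $Y$. If it lies above $Y$, it lies above $Y'$. If it lies strictly below $Y$, it avoids $u$ by minimality and so lies below $Y'$. Thus $Y'$ is satisfied, and
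$$z(\{u\},B')\le z(\{u\},D)=z(Y)-z(Y')\le p_U(Y)-p_U(Y')=1.$$
This proves (6).

Suppose now that some biclique is violated. Choose a violated $X=(A,B)$ that crosses as few members of $\mathcal F$ as possible. It is essential by Proposition 3.2, and it crosses some $K=(A',B')\in\mathcal F$. By Proposition 3.3, $X\wedge K$ and $X\vee K$ are satisfied. Since $K$ is tight, (5) yields
$$p(X\wedge K)+p(X\vee K)<p(X)+p(K). \tag{7}$$
Let $(a,b)$ and $(a',b')$ be the shapes of $X$ and $K$, and put $h=|A\cap A'|$ and $c=|B\cap B'|$. By mirroring, we may assume that $X$ has type U.

**Case 1 ($K$ has type V).** Proposition 3.1(1) and its mirror give
$$p_U(X\wedge K)=h-g_U(b+b'-c)\ge h-g_U(b)+b'-c,$$
$$p_V(X\vee K)=c-g_V(a+a'-h)\ge c-g_V(a')+a-h.$$
The right-hand sides sum to $p_U(X)+p_V(K)$, contradicting (7).

**Case 2 ($K$ has type U and $|B\cup B'|\le t+1$).** By Proposition 3.1(2),
$$p_U(X\wedge K)+p_U(X\vee K)=a+a'-g_U(b+b'-c)-g_U(c)\ge p_U(X)+p_U(K).$$
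This again contradicts (7).

**Case 3 ($K$ has type U and $|B\cup B'|\ge t+2$).** For $u\in A\cap A'$, the degree bound gives $z(\{u\},B\cup B')\ge2$. By (6), $z(\{u\},B)\ge1$. If $A\subseteq A'$, it follows that $z(X)\ge a\ge p_U(X)$. Otherwise $X^-=(A\setminus A',B)$ is satisfied by Proposition 3.3, and
$$z(X)\ge z(X^-)+h\ge p_U(X^-)+h=p_U(X).$$
In either case $X$ is satisfied, a contradiction. □

The assumption on the weights enters through the following rounding step.

**Proposition 3.5.** *Let $\mathcal F$ be a cross-free family of essential bicliques, and let $z\in\mathbf R_+^E$. There is $z'\in\mathbf Z_+^E$ with $wz'\ge wz$ such that*
$$\lfloor z(F)\rfloor\le z'(F)\le\lceil z(F)\rceil$$
*whenever $F$ is the edge set of a member of $\mathcal F$ or is a set $\delta v$.*

*Proof.* Add to $\mathcal F$ the stars $S_u=(\{u\},N(u))$ and $S_v=(N(v),\{v\})$ of all nonisolated vertices $u\in U$ and $v\in V$. A biclique $K$ contains the edge $uv$ if and only if $S_u\preceq K\preceq S_v$. Hence the enlarged family is cross-free. Its minimal members are the $S_u$, its maximal members are the $S_v$, and $w$ is vertex-induced on every member.

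Direct the Hasse diagram of this family upward. Add a source with arcs to all $S_u$, and a sink with arcs from all $S_v$. We have $S_u\preceq S_v$ exactly when $uv\in E$. In that case the interval between them is a chain, since its members share the edge $uv$. Source–sink paths therefore correspond bijectively to the edges of $G$, and the path of $e$ visits exactly the members containing $e$.

For each member $K$, fix a vertex $u_K$ on its $U$-side. Give an arc from $K$ to $L$ the weight $w(u_Kv)-w(u_Lv)$, where $v$ is on the $V$-side of $L$. This does not depend on $v$, because $L$ contains both $u_K$ and $u_L$ and $w$ is vertex-induced on $L$. Give the source arcs weight 0, and give the arc from $S_v$ to the sink weight $w(u_{S_v}v)$. Along the path of $uv$, these weights telescope to $w(uv)$.

Sending $z(e)$ units along the path of each $e$ gives a flow of weight $wz$, with throughput $z(K)$ at each member $K$. By the integrality of network flows, some integral flow of at least this weight has every throughput between $\lfloor z(K)\rfloor$ and $\lceil z(K)\rceil$. The network is acyclic, so this flow decomposes into source–sink paths. Their multiplicities define $z'$. □

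**Theorem 3.6.** *Let $\mathcal H$ be convex, and let $w$ be vertex-induced on each copy of a member of $\mathcal H$ in the bipartite graph $G$. If* (P) *is feasible, it has an integral optimal solution.*

*Proof.* We use induction on $|E|$, the case $E=\emptyset$ being trivial. Suppose that some optimal solution $x$ has $x(e)=0$. Its restriction is feasible for $G-e$, so by induction $G-e$ has an $\mathcal H$-free $t$-factor of weight at most $wx$. This is an integral optimum for $G$. We may therefore assume that every optimal solution is strictly positive.

Choose an optimal $x$ and a cross-free family $\mathcal F$ of essential bicliques tight at $x$, with $|\mathcal F|$ maximum over all such pairs. Apply Proposition 3.5 to $z=\mathbf 1-x$, and put $x'=\mathbf 1-z'$. The vector $x'$ is integral and satisfies $x'\le\mathbf 1$ and $wx'\le wx$. It obeys the degree constraints, and every member of $\mathcal F$ is tight at $x'$.

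Put $x_\theta=(1-\theta)x+\theta x'$. Take the largest $\theta\in[0,1]$ such that $x_\theta\ge0$ and $x_\theta$ satisfies all essential bicliques crossing no member of $\mathcal F$. By Propositions 3.2 and 3.4, $x_\theta$ is feasible for (P). It is thus optimal, and hence strictly positive.

If $\theta<1$, some essential biclique $X$ crossing no member of $\mathcal F$ is tight at $x_\theta$ and violated immediately afterward. We have $X\notin\mathcal F$, because the members of $\mathcal F$ are tight along the whole segment. The pair $(x_\theta,\mathcal F\cup\{X\})$ then contradicts the maximality of $|\mathcal F|$. So $\theta=1$, and $x'$ is an integral optimum. □

This leads to the following algorithm.

**Algorithm Minimum-Weight $\mathcal H$-Free $t$-Factor**

**Step 0:** Solve (P). If it is infeasible, report that no $\mathcal H$-free $t$-factor exists. Otherwise let $\mu$ be its optimal value.

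**Step 1:** Consider each edge $e$ once. Delete $e$ if (P) for the current graph without $e$ is feasible and has value $\mu$.

**Step 2:** Return the remaining edges.

By Theorem 3.6, the final graph contains an $\mathcal H$-free $t$-factor $M$ of weight $\mu$. Any edge outside $M$ would have been deleted when it was considered, so the output is $M$.

Let $n=|U\cup V|$. By Proposition 3.2, only the $\mathrm O(n^{2t})$ bicliques with at most $t$ vertices on each side are needed in (P). Tardos [20] showed that explicitly given linear programs with a $0,\pm1$ constraint matrix are solvable in strongly polynomial time. The algorithm solves at most $|E|+1$ such programs, which proves the following.

**Theorem 3.7.** *Fix $t\ge2$ and a convex family $\mathcal H$. Given a bipartite graph with rational weights that are vertex-induced on each copy of a member of $\mathcal H$, one can find a minimum-weight $\mathcal H$-free $t$-factor, or decide that none exists, in strongly polynomial time.*

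## 4 Application to $K_{s,t}$-Free $t$-Factors

We now forbid one graph in both of its orientations.

**Theorem 4.1.** *Fix $t\ge2$ and a 2-edge-connected bipartite graph $H$ of maximum degree at most $t$.*

1. *If $H=K_{s,t}$ with $t/2<s\le t$, then the minimum-weight $H$-free $t$-factor problem in bipartite graphs is solvable in strongly polynomial time for weights that are vertex-induced on every copy of $H$.*
2. *For every other such $H$, deciding whether a bipartite graph has an $H$-free $t$-factor is NP-complete.*

*Proof.* By Theorems 2.4 and 3.7, it suffices to test (1) for $H=K_{a,b}$ with $2\le a\le b\le t$.

If $a=b$, then $\alpha=(a-1,\ t+1-a)$ and $\beta$ is its reverse. Condition (1) holds exactly when $a=t$.

If $a<b$, then $\alpha=(a-1,\ b-a,\ t+1-b)$ and $\beta$ is again its reverse. Condition (1) becomes
$$a-1\ge b-a\ge t+1-b,\qquad\min\{t+1-b,\ b-a\}=1.$$
This holds exactly when $b=t$ and $2a\ge t+1$. □

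The algorithm of [18] is polynomial even when $t$ is part of the input. Polynomial solvability in this sense extends to the whole tractable range of Theorem 4.1.

**Theorem 4.2.** *For rational weights that are vertex-induced on every $K_{s,t}$, the minimum-weight $K_{s,t}$-free $t$-factor problem in bipartite graphs is solvable in polynomial time when $s$ and $t$, with $t\ge2$ and $t/2<s\le t$, are part of the input.*

*Proof.* By the equivalence of separation and optimization [9], it suffices to find a violated biclique, if there is one, for a given fractional $t$-matching $x$. We may take $r=1$ in (4). Then bicliques of type U have $|B|=t$, and those of type V have $|A|=t$. By Proposition 3.2 and symmetry, it is enough to test the inequalities
$$z(A,B)\ge|A|-s+1\qquad(|B|=t).$$

If such an inequality fails, some $u\in A$ has $x(\{u\},B)>t-1$. Let $B_u$ consist of $t$ neighbors of $u$ with the largest values of $x$. Then
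$$x(\{u\},B\cap B_u)\ge x(\{u\},B)+x(\{u\},B_u)-t>t-2,$$
so $|B\cap B_u|\ge t-1$. This leaves $\mathrm O(tn^2)$ candidates for $B$ in total. For each candidate, the violation is maximized by letting $A$ consist of the common neighbors $u'$ of $B$ with $z(\{u'\},B)<1$. □

## 5 Concluding Remarks

Tractability is not monotone in the forbidden family. For $t=4$, forbidding either $K_{2,4}$ or $K_{3,3}$ gives an NP-complete problem, whereas forbidding both gives a convex family. More generally, for $t+2\le N\le2t$, the graphs $K_{a,b}$ with $a+b=N$ and $a,b\le t$ form a convex family. These families interpolate between the two treated by Frank [4].

Case 3 of Proposition 3.4 reflects an actual failure of supermodularity. Take $t=7$ and the convex family with shapes $(3,7)$, $(5,6)$ and $(7,5)$. Let $X$ and $K$ have shapes $(4,7)$ and $(3,7)$, and let them share one vertex of $U$ and five of $V$. Then $p(X)+p(K)=3$, while $p(X\wedge K)+p(X\vee K)=2$.

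Theorems 3.6 and 3.7 also hold for maximum-weight $\mathcal H$-free $t$-matchings, under the same assumptions on $\mathcal H$ and $w$. One negates $w$ and relaxes the degree equations to $x(\delta v)\le t$. The rounding in Proposition 3.5 preserves these inequalities, and the rest of the proof is unchanged.

Two questions remain open. Our algorithm relies on linear programming, and we do not know a combinatorial primal-dual algorithm, like that of [18], for all convex families. Our reduction uses 2-edge-connectivity to confine forbidden subgraphs to the gadgets, so it does not classify families whose members have bridges.

## References

[1] Bérczi, K., and Kobayashi, Y.: An algorithm for $(n-3)$-connectivity augmentation problem: Jump system approach, *Journal of Combinatorial Theory, Series B*, 102 (2012), 565–587.

[2] Erdős, P., and Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12 (1963), 251–257.

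[3] Feder, T.: Fanout limitations on constraint systems, *Theoretical Computer Science*, 255 (2001), 281–293.

[4] Frank, A.: Restricted $t$-matchings in bipartite graphs, *Discrete Applied Mathematics*, 131 (2003), 337–346.

[5] Frank, A., and Jordán, T.: Minimal edge-coverings of pairs of sets, *Journal of Combinatorial Theory, Series B*, 65 (1995), 73–110.

[6] Frank, A., and Végh, L. A.: An algorithm to increase the node-connectivity of a digraph by one, *Discrete Optimization*, 5 (2008), 677–684.

[7] Garey, M. R., and Johnson, D. S.: *Computers and Intractability*, Freeman, 1979.

[8] Geelen, J. F.: The $C_6$-free 2-factor problem in bipartite graphs is NP-complete, unpublished, 1999.

[9] Grötschel, M., Lovász, L., and Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[10] Hartvigsen, D.: Finding maximum square-free 2-matchings in bipartite graphs, *Journal of Combinatorial Theory, Series B*, 96 (2006), 693–705.

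[11] Hell, P., Kirkpatrick, D., Kratochvíl, J., and Kříž, I.: On restricted two-factors, *SIAM Journal on Discrete Mathematics*, 1 (1988), 472–484.

[12] Iwamasa, Y., Kobayashi, Y., and Takazawa, K.: Finding a maximum restricted $t$-matching via Boolean edge-CSP, in *Proceedings of ESA 2024*; arXiv:2310.20245.

[13] Kobayashi, Y., Szabó, J., and Takazawa, K.: A proof of Cunningham's conjecture on restricted subgraphs and jump systems, *Journal of Combinatorial Theory, Series B*, 102 (2012), 948–966.

[14] Kobayashi, Y., and Yin, X.: An algorithm for finding a maximum $t$-matching excluding complete partite subgraphs, *Discrete Optimization*, 9 (2012), 98–108.

[15] Makai, M.: On maximum cost $K_{t,t}$-free $t$-matchings of bipartite graphs, *SIAM Journal on Discrete Mathematics*, 21 (2007), 349–360.

[16] Paluch, K., and Wasylkiewicz, M.: Restricted $t$-matchings via half-edges, in *Proceedings of ESA 2021*.

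[17] Pap, G.: Alternating paths revisited II: restricted $b$-matchings in bipartite graphs, Technical report TR-2005-13, Egerváry Research Group, 2005.

[18] Takazawa, K.: A weighted $K_{t,t}$-free $t$-factor algorithm for bipartite graphs, METR 2008-07, University of Tokyo, 2008; *Mathematics of Operations Research*, 34 (2009), 351–362.

[19] Takazawa, K.: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.

[20] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research*, 34 (1986), 250–256.
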